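\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Qpos}{\mathbb{Q}_{\geq 0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\param}{\mathcal{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\MIN}{\mathtt{MIN}}
\newcommand{\MAX}{\mathtt{MAX}}

\title{Optimal Parameter Synthesis for the Weighted Branching Simulation Distance with Arbitrary Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the branching simulation distance on Kripke structures whose weights are non-negative rationals or parameters ranging over them. Foshammer, Larsen and Mariegaard computed this distance as a finite expression, assuming that only the simulating system has parameters and that its cycle weights are bounded away from zero. We solve the parameter synthesis problem with neither assumption: the infimum of the distance over all valuations is exactly computable, and an optimal valuation can be found whenever one exists. For every rational $\delta>0$, the maximum of $\delta$ and the distance has a computable finite expression, one for each set of non-zero parameters. The truncation is necessary, since equality of the untruncated functions is undecidable. Deciding whether a positive tolerance can be met is NP-complete. Deciding whether distance zero can be attained, or approached, is NEXP-complete; the lower bound uses the recent NEXP-hardness of existential Presburger arithmetic with divisibility. Without parameters, the truncated distance is computable in time polynomial in the input size and $1/\delta$.
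\end{abstract}

\section{Introduction}
When a model records time, cost or energy, an implementation will seldom reproduce the numbers in its specification exactly. Behavioral distances \cite{TFL10,FLQ19} measure the size of the discrepancy. A weighted version of branching simulation \cite{GW96}, in which a whole sequence of transitions may answer a single one, was given such a distance in \cite{FLMX16}. Weighted branching bisimulation and a corresponding pseudometric are studied in \cite{JLM18}.

Often some of the numbers are still to be chosen, and are then modeled by \emph{parameters}. This has been done for timed automata \cite{AHV93}, for one-counter automata \cite{HKOW09}, for weighted model checking \cite{CHM15} and for point-wise simulation distances \cite{MR15}. The work closest to ours is that of Foshammer, Larsen and Mariegaard \cite{FLM16}. Their main theorem computes the branching simulation distance as a finite expression in the parameters, under two assumptions. The simulated system must be free of parameters, and the simulating system must be \emph{strongly cost non-Zeno}: some $w_{\min}>0$ bounds the weight of every cycle from below, under every valuation. As far as we know, this is still the strongest result on the parametric distance.

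In this paper we drop both assumptions. To see what is involved, take the processes
\[
s\to_1 s' \qquad\text{and}\qquad t\to_p t,\quad t\to_0 t',
\]
where $s,t$ carry one label and $s',t'$ another. The distance from $s$ to $t$ is $\min_{k\in\N}|kp-1|$. It vanishes exactly at $p=1,\frac12,\frac13,\ldots$, tends to $0$ with $p$, and jumps to $1$ at $p=0$. A single loop of unknown cost thus rules out the uniform bound on the length of matching sequences on which \cite{FLM16} rests. We prove the following for arbitrary cycles, with parameters allowed in both systems.
\begin{itemize}
\item For each rational $\delta>0$ and each set of non-zero parameters, the maximum of $\delta$ and the distance is given by a computable finite expression (Theorem~\ref{thm:comp}).
\item The infimum of the distance over all valuations is either zero or at least an explicit, doubly exponentially small number (Theorem~\ref{thm:gap}). Using this gap we compute the infimum exactly, decide whether it is attained, and if so find an optimal valuation (Theorem~\ref{thm:opt}).
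\item Deciding whether some valuation meets a tolerance $\eps>0$ is NP-complete. Deciding whether some valuation has distance zero, and whether the infimum is zero, are both NEXP-complete (Theorems~\ref{thm:upper} and~\ref{thm:hard}). The NEXP lower bounds rely on the theorem of Barros, Cadilhac and P\'erez \cite{BCP26} on arithmetic with divisibility.
\item Equality of two parametric distances is undecidable (Theorem~\ref{thm:undec}). So the first result cannot be extended to $\delta=0$ in any formalism with decidable equivalence.
\end{itemize}
For systems without parameters, \cite{FLM16} asks for the complexity of comparing the distance with a threshold, and for a polynomial approximation scheme. We show that the comparison is polynomial for every fixed positive threshold and NP-complete for positive thresholds given in binary, and we give a fully polynomial additive scheme.

Section~\ref{sec:prelim} fixes notation and states the results we cite. Section~\ref{sec:wks} treats systems without parameters and Section~\ref{sec:pwks} parametric ones. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} closes with open questions.

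\section{Preliminaries}\label{sec:prelim}
We use the model and the distance of \cite{FLMX16,FLM16}. Numbers are encoded in binary and $0\in\N$.

\begin{definition}[Weighted Kripke Structure]
A \emph{weighted Kripke structure} (WKS) $\K=(S,AP,\lab,\to)$ consists of a finite set $S$ of states, a set $AP$ of atomic propositions, a labelling $\lab:S\to2^{AP}$ and a finite set ${\to}\subseteq S\times\Qpos\times S$ of transitions, written $q\to_w q'$.
\end{definition}

The weight of a transition sequence is the sum of its weights; the empty sequence has weight $0$. The \emph{deviation} of $x\geq0$ from $w>0$ is $\Delta(x,w)=|x/w-1|$. We put $\Delta(0,0)=0$ and $\Delta(x,0)=\infty$ for $x>0$, so that $\Delta(x,w)\le\eps$ always means $x\in[w(1-\eps),w(1+\eps)]$.

\begin{definition}[Simulation and Distance]
Let $R\subseteq S\times S$ relate only states with equal labels. An \emph{obligation} of $R$ is a pair $(q,r)\in R$ together with a transition $q\to_w q'$. An \emph{answer} to it is a transition sequence $r=r_0\to\cdots\to r_k$, $k\ge0$, with $(q',r_k)\in R$ and $(q,r_i)\in R$ for all $i<k$.

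For real $\eps\ge0$, $R$ is a \emph{weighted branching $\eps$-simulation} if every obligation has an answer whose weight $x$ satisfies $\Delta(x,w)\le\eps$. We write $s\le_\eps t$ if such a relation contains $(s,t)$, and set
\[
d(s,t)=\inf\{\eps\mid s\le_\eps t\}\in[0,\infty].
\]
\end{definition}

By \cite[Theorem 3]{FLM16}, this agrees with the fixed point definition of the distance used there. Unions of $\eps$-simulations are $\eps$-simulations, so $\le_\eps$ is the largest one.

Throughout, $n$ is the number of states and $m$ the number of transitions. We let $D$ be the least common denominator of the constant weights, and $A$ the maximum of $1$ and the integers $Dw$ for constant weights $w$. For a finite family $C$ of non-negative numbers, $\gen C$ is the set of all sums $\sum_{c\in C}k_cc$ with $k_c\in\N$.

A formula of \emph{existential Presburger arithmetic with divisibility} (EPAD) is a Boolean combination of atoms $f=g$, $f\le g$ and $f\mid g$, where $f,g$ are affine terms with integer coefficients and the variables range over the integers. The atom $f\mid g$ says that $g$ is an integer multiple of $f$.

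\begin{theorem}\label{thm:epad}\leavevmode
\begin{enumerate}
\item \textup{\cite{LOW15}} There is a polynomial $\pi$ such that every satisfiable EPAD formula $\varphi$ has a solution bounded in absolute value by $2^{2^{\pi(|\varphi|)}}$. In particular, satisfiability is in NEXP.
\item \textup{\cite[Theorem 1.1]{BCP26}} EPAD satisfiability is NEXP-hard under polynomial-time many-one reductions.
\end{enumerate}
\end{theorem}

We also use three classical facts. Systems of strict and non-strict linear inequalities over $\mathbb Q$ are solvable in polynomial time \cite{Sch86}. The ordered field of reals has effective quantifier elimination \cite{Tar51}. Solvability of polynomial equations in positive integers is undecidable \cite{Mat70}.

\section{Computing the Distance for WKSs}\label{sec:wks}
We first describe the possibly infinite set of answers to an obligation by finitely many small objects. The argument is the standard decomposition of a path into a short skeleton and simple cycles.

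\begin{definition}[Scheme]
Consider the obligation of $R$ given by $(q,r)$ and $q\to_w q'$. A \emph{scheme} for it is an answer $r_0\to\cdots\to r_k$ with $k\le n^2$, together with at most $m$ simple cycles. Each cycle must pass through one of $r_0,\ldots,r_{k-1}$ and visit only states $r'$ with $(q,r')\in R$. The \emph{triple} of the scheme is $(w,b,C)$, where $b$ is the weight of the answer and $C$ is the family of cycle weights.
\end{definition}

\begin{lemma}\label{lem:scheme}
The set of weights of the answers to an obligation is the union of the sets $b+\gen C$ over all its schemes.
\end{lemma}
\begin{proof}
The cycles of a scheme can be inserted into its answer any number of times, and the result is again an answer.

Conversely, an empty answer is itself a scheme. Given a non-empty answer, set its last transition aside and cut the rest at the first visit to each state. This gives at most $n$ pieces. Erase cycles from each piece until it is a simple path, possibly empty. The cut points survive, so the shortened sequence visits the same states as before. With the last transition restored, it is an answer of length at most $n(n-1)+1\le n^2$.

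The erased transitions form a multiset in which every state has equal in-degree and out-degree. As long as this multiset is non-empty it contains a simple cycle, which we subtract as often as possible. Each round exhausts a transition, so at most $m$ cycles are used. Their states all occur in the shortened answer before its last transition. Hence we have a scheme, and the original weight lies in its set $b+\gen C$.
\end{proof}

The best deviation that a scheme offers is
\[
\rho(w,b,C)=\min\{\Delta(x,w)\mid x\in b+\gen C\}.
\]
The minimum exists because $b+\gen C$ has finitely many points in any bounded interval.

\begin{definition}[Certificate]
A \emph{certificate} $\Gamma$ for $(s,t)$ is a relation that contains $(s,t)$ and relates only states with equal labels, together with one scheme for each of its obligations. We write $(w,b,C)\in\Gamma$ for the triples of these schemes.
\end{definition}

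Certificates have polynomial size and can be checked in polynomial time. Being a certificate does not depend on the values of the weights.

\begin{lemma}\label{lem:formula}
With the conventions $\min\emptyset=\infty$ and $\max\emptyset=0$,
\begin{equation}\label{eq:formula}
d(s,t)=\min_{\Gamma}\ \max_{(w,b,C)\in\Gamma}\ \rho(w,b,C),
\end{equation}
where $\Gamma$ ranges over the certificates for $(s,t)$. Moreover, $s\le_\eps t$ iff $d(s,t)\le\eps$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:scheme}, an obligation has an answer of deviation at most $\eps$ iff it has a scheme with $\rho\le\eps$. Thus $s\le_\eps t$ iff the right-hand side of \eqref{eq:formula} is at most $\eps$.
\end{proof}

Deciding $d(s,t)=0$ is NP-complete \cite{FLMX16}. The next theorem shows that only small distances are hard to compute. Its proof keeps the smallest and the largest weight in each cell of a grid. This device comes from the approximation scheme for Subset Sum of Kellerer et al.\ \cite{KMPS03}; closure properties like those below appear in \cite{BN21}.

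\begin{theorem}[Approximation Scheme]\label{thm:fptas}
Given a WKS, states $s,t$ and a rational $\delta>0$, the value $\max\{\delta,d(s,t)\}$ can be computed exactly in time polynomial in the input size and $1/\delta$.
\end{theorem}
\begin{proof}
Let $Q$ be the product of the integers $Dw$ over all positive weights $w$. By \eqref{eq:formula}, a finite distance is a multiple of $1/Q$ and is at most $n^2A$. By binary search, it therefore suffices to decide $s\le_\eps t$ for rational $\eps\ge\delta$. Start from all pairs with equal labels, and repeatedly delete a pair that has an obligation with no answer of deviation at most $\eps$. After at most $n^2$ deletions we are left with $\le_\eps$.

It remains to check one obligation $(q,r)$, $q\to_wq'$ of the current relation $R$. If $w=0$, this is reachability along transitions of weight $0$. Let $w>0$, $h=2\eps w$ and $U=(1+\eps)w$. A \emph{window} is a closed interval of length $h$ whose right endpoint is at most $U$. For $Y\subseteq X\subseteq\Qpos$, say that $Y$ \emph{represents} $X$ if every window that meets $X$ also meets $Y$.

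Representation is transitive and is preserved by unions. It is also preserved by sums. Indeed, let $Y,Y'$ represent $X,X'$, and let a window $I$ contain $x+x'$ with $x\in X$, $x'\in X'$. The window $I-x'$ contains $x$, hence some $y\in Y$. The window $I-y$ contains $x'$, hence some $y'\in Y'$. So $y+y'\in I$.

To \emph{trim} a finite set, discard its elements above $U$ and then keep only the least and the greatest element in each cell $[jh,(j+1)h)$. At most $3+1/\eps$ elements remain. They represent the set, since no window fits strictly between two points of one cell.

Let $T=\{a\mid(q,a)\in R\}$. For $a,a'\in T$, let $X_j(a,a')$ be the set of weights of sequences from $a$ to $a'$ that stay in $T$ and have at most $2^j$ transitions. Then
\[
X_{j+1}(a,a')=\bigcup_{a''\in T}\bigl(X_j(a,a'')+X_j(a'',a')\bigr).
\]
Evaluating this recurrence, and trimming at each level, gives representatives of all these sets. The numbers stored are multiples of $1/D$ in $[0,U]$. Cycles of weight $0$ can be erased from a sequence, after which any $n$ consecutive transitions have weight at least $1/D$. So every achievable weight up to $U$ is achieved with fewer than $n(UD+1)$ transitions, and polynomially many levels suffice.

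Finally, append a last transition to a state $r'$ with $(q',r')\in R$, and include the weight $0$ if $(q',r)\in R$. This gives a representative of the set of weights of all answers. We test whether it meets the window $[w(1-\eps),w(1+\eps)]$.
\end{proof}

In particular, $d(s,t)$ can be approximated within an additive error $\delta$ in fully polynomial time. Approximation within any multiplicative factor is NP-hard, as it would decide $d(s,t)=0$.

\section{Computing the Distance for Parametric WKSs}\label{sec:pwks}
We now allow parameters as weights, anywhere in the structure.

\begin{definition}[Parametric Weighted Kripke Structure]
A \emph{parametric WKS} (PWKS) is defined like a WKS, except that each weight lies in $\Qpos\cup\param$ for a finite set $\param$ of parameters. A \emph{valuation} is a map $v:\param\to\Qpos$. We write $d_v(s,t)$ for the distance after each parameter $p$ is replaced by $v(p)$, and
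\[
d^*(s,t)=\inf_v d_v(s,t).
\]
The pair $(s,t)$ is \emph{one-sided} if no transition reachable from $s$ carries a parameter.
\end{definition}

The distance from a WKS to a PWKS in \cite{FLM16} is that of a one-sided pair in their disjoint union. We consider four problems, which refine the three posed there.
\begin{enumerate}
\item \emph{Approximate synthesis:} given a rational $\eps>0$, is there a $v$ with $d_v(s,t)\le\eps$?
\item \emph{Exact synthesis:} is there a $v$ with $d_v(s,t)=0$?
\item \emph{Limit synthesis:} is $d^*(s,t)=0$?
\item \emph{Optimal synthesis:} compute $d^*(s,t)$, and find a valuation attaining it or report that there is none.
\end{enumerate}

A \emph{term} is a sum of parameters and non-negative rationals. We keep transitions distinct even if a valuation gives them equal weights. The certificates are then the same for all valuations, their triples consist of terms, and \eqref{eq:formula} holds under every valuation. What remains infinite in \eqref{eq:formula} is the minimum inside $\rho$. We make it finite by a case distinction: a heavy cycle is useful only a bounded number of times, and a light cycle of positive weight can make up any shortfall almost exactly.

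\begin{lemma}\label{lem:trunc}
Let $w,\delta>0$ and $b\ge0$, and let $C$ be a finite family of positive numbers.
\begin{enumerate}
\item For each $c\in C$ we have $\rho(w,b,C)\le\max\{c/w,\ b/w-1\}$.
\item Let $N=\lceil1/\delta\rceil$, and let $\rho_\delta(w,b,C)$ be the least of the numbers
\begin{equation}\label{eq:options}
\left|\frac{b+\sum_{c\in C}k_cc}{w}-1\right|\quad(k\in\{0,\ldots,N\}^C),\qquad
\max\left\{\frac cw,\ \frac bw-1\right\}\quad(c\in C).
\end{equation}
Then $\max\{\delta,\rho(w,b,C)\}=\max\{\delta,\rho_\delta(w,b,C)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $b\ge w$ then $\rho=b/w-1$. Otherwise one of $b,b+c,b+2c,\ldots$ is within $c$ of $w$. This proves the first claim, and with it $\rho\le\rho_\delta$.

It remains to show $\rho_\delta\le\max\{\delta,\rho\}$. If some $c\in C$ is at most $\delta w$, this follows from $b/w-1\le\rho$. Otherwise choose multipliers $k$ that attain $\rho$. If some $k_c$ exceeded $N$, then $(k_c-1)c>w$, and decreasing $k_c$ would decrease the deviation. So $k\in\{0,\ldots,N\}^C$ and $\rho_\delta\le\rho$.
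\end{proof}

The lemma requires us to know which cycles have positive weight. For $\Z\subseteq\param$, let $\V_\Z$ be the set of valuations with $v(p)>0$ iff $p\in\Z$. These \emph{faces} partition the valuations. On a face, each term is either identically zero or everywhere positive. An \emph{expression} on $\V_\Z$ is generated by
\[
E::=\infty\ \mid\ f/w\ \mid\ \MIN\{E,E\}\ \mid\ \MAX\{E,E\},
\]
where $f$ is an affine function of the parameters with rational coefficients, and $w$ is a positive rational or a parameter in $\Z$. This slightly extends the syntax of \cite{FLM16}, since $|x/w-1|$ is the maximum of $(x-w)/w$ and $(w-x)/w$.

\begin{theorem}[Computability]\label{thm:comp}
Given any PWKS, states $s,t$, a rational $\delta>0$ and a set $\Z\subseteq\param$, one can compute an expression $E$ such that
\[
E(v)=\max\{\delta,d_v(s,t)\}\qquad\text{for all }v\in\V_\Z.
\]
If $(s,t)$ is one-sided, all denominators in $E$ can be taken to be constants.
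\end{theorem}
\begin{proof}
Enumerate the certificates in \eqref{eq:formula}, and consider a triple $(w,b,C)$. If $w$ vanishes on $\V_\Z$, replace $\rho(w,b,C)$ by $0$ when $b$ vanishes too, and by $\infty$ otherwise. If $w$ is positive, remove the vanishing terms from $C$ and replace $\rho$ by $\rho_\delta$. Let $E$ be the maximum of $\delta$ and the resulting expression. The map $x\mapsto\max\{\delta,x\}$ commutes with minima and maxima, so $E$ is correct by Lemma~\ref{lem:trunc}.

A certificate remains a certificate when restricted to the pairs whose first state is reachable from $s$. It suffices to enumerate the restricted certificates, and for a one-sided pair every $w$ in them is a constant.
\end{proof}

Taking $\delta=\eps$ and clearing denominators shows that, for rational $\eps>0$, the set $\{v\mid d_v(s,t)\le\eps\}$ is a computable finite union of solution sets of linear inequalities, strict or not.

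The theorem of \cite{FLM16} also follows from \eqref{eq:formula}. Under its assumptions each relevant $w$ is a constant and each relevant cycle weighs at least $w_{\min}$. Multipliers up to $\lceil w/w_{\min}\rceil$ then suffice in $\rho$, and neither truncation nor faces are needed.

\begin{example}
For the processes of the introduction and $p>0$,
\[
\max\{\tfrac15,d_v(s,t)\}=\MAX\bigl\{\tfrac15,\ \MIN\{1,\ |p-1|,\ 2p-1\}\bigr\},
\]
while the distance is $1$ on the face $p=0$. The values of $p$ that meet the tolerance $\frac15$ form the set $(0,\frac35]\cup[\frac45,\frac65]$.
\end{example}

Theorem~\ref{thm:comp} lets us approximate $d^*(s,t)$, but does not yet tell whether it is zero. For this we show that one sufficiently good valuation can be turned into arbitrarily good ones. Put
\[
\ell=|\param|+1,\qquad H=n^2A,\qquad B_0=4(\ell+1)H^2,\qquad e=(\ell+1)(\ell+2),\qquad \eta=B_0^{-e^{\ell}}.
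\]

\begin{theorem}[Gap]\label{thm:gap}
In any PWKS, if $d_v(s,t)\le\eta$ for some valuation $v$, then $d^*(s,t)=0$.
\end{theorem}
\begin{proof}
We group the weights by order of magnitude, repair each group by linear programming, and then move the groups infinitely far apart. Fix a certificate $\Gamma$ all of whose triples have $\rho\le\eta$ under $v$.

\emph{Making the weights homogeneous.} Replace the parameters with $v(p)=0$ by $0$, and regard the others as coordinates $x_1,x_2,\ldots$. Add a coordinate $x_0$, and replace each constant weight $a$ by $(Da)x_0$. There are at most $\ell$ coordinates, and each weight has the form $\alpha x_j$ with an integer $0\le\alpha\le A$. In every triple of $\Gamma$, therefore, $w$, $b$ and the members of $C$ are linear forms whose coefficients are non-negative integers of sum at most $H$. The valuation $v$ corresponds to a positive point $\xi$ with $\xi_0=1/D$.

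The value of $\rho$ does not change when all its arguments are scaled by the same positive factor. Any positive rational point can be scaled so that $x_0=1/D$, and then gives a valuation. So it suffices to find positive rational points at which $\rho$ is arbitrarily small for all triples of $\Gamma$. If $w$ is the zero form, then so is $b$, because $\rho$ is finite at $\xi$. Such a triple has $\rho=0$ everywhere, and we ignore it. We also remove zero forms from each $C$.

\emph{Separating the magnitudes.} Let $B_i=B_0^{e^i}$, and sort the coordinates of $\xi$ in decreasing order. There are at most $\ell-1$ ratios between neighbors, so one of the $\ell$ intervals $(B_i,B_{i+1}]$, $0\le i<\ell$, contains none of them. Write this interval as $(B,B^e]$; then $B\ge B_0$ and $\eta\le B^{-e}$. Cut the sorted list wherever the ratio exceeds $B^e$. This gives blocks $J_1,J_2,\ldots$, with the largest coordinates first. Within a block, all ratios are at most $B^\ell$. Assign each triple $(w,b,C)$ to the block containing the one coordinate that occurs in $w$.

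\emph{Repairing one block.} Fix a block $J$, let $\mu=\min_{j\in J}\xi_j$, and let $y^*=(\xi_j/\mu)_{j\in J}$. Consider a triple $(w,b,C)$ assigned to $J$. Call $c\in C$ \emph{small} if all coordinates occurring in $c$ belong to later blocks. Choose multipliers $k_c\in\N$ with
\begin{equation}\label{eq:near}
\Bigl|b(\xi)+\sum_{c\in C}k_cc(\xi)-w(\xi)\Bigr|\le\eta\,w(\xi)\le HB^{\ell-e}\mu,
\end{equation}
and define the linear form $f=b+\sum_{c\text{ not small}}k_cc$. Then
\[
f(\xi)\le2w(\xi)\le2HB^\ell\mu<B^e\mu.
\]
Coordinates of earlier blocks exceed $B^e\mu$, so none of them occurs in $f$. Every $c$ that is not small has $c(\xi)\ge\mu$, so the multipliers used in $f$ sum to at most $2HB^\ell$. The coefficients of $f$ thus sum to at most $3H^2B^\ell$. Let $f_J$ be the part of $f$ on the coordinates in $J$. Coordinates of later blocks are below $B^{-e}\mu$, whence
\begin{equation}\label{eq:tail}
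0\le f(\xi)/\mu-f_J(y^*)\le3H^2B^{\ell-e}.
\end{equation}

Consider the linear program in the unknowns $(y_j)_{j\in J}$ and $\tau$ that minimizes $\tau$ subject to $\tau\ge0$, all $y_j\ge1$, and, for each triple assigned to $J$,
\[
f_J(y)-w(y)\le\tau,\qquad\text{and also}\quad w(y)-f_J(y)\le\tau\ \text{ if $C$ has no small member}.
\]
Its data are integers of absolute value at most $W=4H^2B^\ell$. By \eqref{eq:near} and \eqref{eq:tail}, the point $(y^*,WB^{-e})$ is feasible. The feasible region contains no line and $\tau$ is bounded below, so the minimum is attained at a vertex. We have $(\ell+1)W=B_0B^\ell\le B^{\ell+1}$. By Cramer's rule, the coordinates of the vertex are rationals with denominators at most
\[
(\ell+1)!\,W^{\ell+1}\le\bigl((\ell+1)W\bigr)^{\ell+1}\le B^{(\ell+1)^2}.
\]
But the minimum is at most $WB^{-e}<B^{\ell+1-e}=B^{-(\ell+1)^2}$. It is therefore $0$, and we obtain a positive rational point $y^J$ that satisfies the constraints with $\tau=0$.

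\emph{Moving the blocks apart.} For rational $\lambda>0$, let $x(\lambda)$ be the point that equals $\lambda^iy^{J_i}$ on each block $J_i$. Evaluate a triple assigned to $J$ at $x(\lambda)$, and let $\lambda\to0$. No earlier block occurs in $f$, so $f/w$ tends to $f_J(y^J)/w(y^J)$. Also $\rho(w,b,C)\le\rho(w,f,C)$, because $f\in b+\gen C$.

If $C$ has no small member, then $f/w\to1$, and $\rho\le|f/w-1|\to0$. If $c\in C$ is small, then $c>0$, $c/w\to0$, and the limit of $f/w$ is at most $1$. Lemma~\ref{lem:trunc} gives $\rho\le\max\{c/w,f/w-1\}\to0$. Hence $\rho\to0$ for every triple of $\Gamma$.
\end{proof}

We can now solve the three decision problems. For exact synthesis we express the iteration of a parametric cycle by divisibility, as Haase et al.\ \cite{HKOW09} do for one-counter automata.

\begin{theorem}\label{thm:upper}
For arbitrary PWKSs, approximate synthesis is in NP, and exact and limit synthesis are in NEXP. For any fixed number of parameters, limit synthesis is in NP.
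\end{theorem}
\begin{proof}
For approximate synthesis, guess a face and a certificate. For each triple whose $w$ vanishes on the face, check that $b$ vanishes. For every other triple, remove the vanishing members of $C$ and guess one of the quantities \eqref{eq:options} for $\delta=\eps$, writing the multipliers in binary. Require this quantity to be at most $\eps$. After multiplication by $w$, these requirements and the definition of the face form a linear system of polynomial size. By Lemmas~\ref{lem:formula} and~\ref{lem:trunc}, some guess gives a solvable system iff the instance is positive.

For exact synthesis, guess a certificate. Every valuation can be written as $v(p)=X_p/(DX_0)$ with integers $X_p\ge0$ and $X_0\ge1$. Multiplying all weights by $DX_0$ turns every term into an integer linear form in these unknowns. A triple has $\rho=0$ iff there are integers $Y_c\ge0$ with
\[
w=b+\sum_{c\in C}Y_c\qquad\text{and}\qquad c\mid Y_c\quad(c\in C).
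\]
The conjunction over all triples is an EPAD formula of polynomial size, and Theorem~\ref{thm:epad} applies.

By Theorem~\ref{thm:gap}, limit synthesis is approximate synthesis with $\eps=\eta$. The number $\eta$ has $O(e^\ell\log B_0)$ bits. This is at most exponential in the input size, and polynomial when $\ell$ is fixed.
\end{proof}

For a WKS, deciding $d(s,t)\le\eps$ with $\eps>0$ in binary is thus in NP. It is also NP-hard, since $d(s,t)=0$ iff $d(s,t)\le1/(2Q)$, with $Q$ as in the proof of Theorem~\ref{thm:fptas}.

\begin{theorem}[Optimal Synthesis]\label{thm:opt}
Let $s,t$ be states of an arbitrary PWKS.
\begin{enumerate}
\item The value $d^*(s,t)$ is exactly computable. When finite, it is algebraic, and rational if $(s,t)$ is one-sided.
\item It is decidable whether some valuation attains $d^*(s,t)$, and if so one can be computed.
\item If $d^*(s,t)>0$, then $v\mapsto d_v(s,t)$ itself is given by a computable expression on each face.
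\end{enumerate}
\end{theorem}
\begin{proof}
First decide whether $d^*(s,t)=0$, by Theorem~\ref{thm:upper}. If it is not, Theorem~\ref{thm:gap} gives $d_v(s,t)>\eta$ for all $v$. Theorem~\ref{thm:comp} with $\delta=\eta$ then proves the third claim.

Each of the resulting expressions is either identically $\infty$, or defines a continuous semi-algebraic function on the real points of its face. The rational points are dense in the face, so the infima over the rational and the real points agree. Quantifier elimination computes this infimum as an algebraic number, and $d^*(s,t)$ is the least of the infima over the faces. In the one-sided case, a finite expression can be written as a minimum of maxima of rational affine functions. Its infimum is then the least optimum of finitely many rational linear programs over the closure of the face, and so is rational.

For the second claim, note that every finite $d_v(s,t)$ is rational by \eqref{eq:formula}. So an irrational infimum is never attained, while an infinite one always is. Whether a rational infimum is attained is an instance of approximate or exact synthesis. If it is attained, enumerate the valuations and evaluate \eqref{eq:formula} until an optimal one is found.
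\end{proof}

\begin{example}
With parameters on both sides, the infimum can be irrational. Take $s\to_1s_1\to_ps_2$ and $t\to_pt_1\to_2t_2$, where the pairs $(s,t)$, $(s_1,t_1)$, $(s_2,t_2)$ carry three different labels. Then $d_v(s,t)=\max\{|p-1|,\Delta(2,p)\}$, and $d^*(s,t)=\sqrt2-1$ is approached as $p\to\sqrt2$.
\end{example}

\section{Lower Bounds for Parametric WKSs}\label{sec:lower}
All constructions in this section produce one-sided pairs. After copying the part reachable from $s$, they are distances from a WKS to a PWKS as in \cite{FLM16}, but without the non-Zeno assumption.

A \emph{constraint} has the form $a\in b+\gen C$, where $a$ is $1$ or a parameter, $b$ is a term and $C$ is a finite family of terms. Terms are written out as sums, so $2p$ means $p+p$. We omit $b$ if it is $0$, and write $a=b$ if $C$ is empty. The \emph{error} of a constraint under a valuation is $\min\{|x-a|\mid x\in b+\gen C\}$. A \emph{test} is a constraint with $a=1$. For a formula built from tests by $\land$ and $\lor$, the error of a conjunction is the maximum of the errors of its parts, and that of a disjunction is the minimum.

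\begin{lemma}\label{lem:gadget}
Consider one-sided pairs whose two states have equal labels.
\begin{enumerate}
\item From two such pairs one can obtain, by adding a constant number of states and transitions, a third whose distance under every valuation is the maximum of theirs. The same holds for the minimum.
\item From a formula of tests with error $F(v)$ and an integer $M\ge2$, one can build in polynomial time such a pair with $d_v(s,t)=\min\{F(v),M-1\}/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Place the pairs $(s_1,t_1)$ and $(s_2,t_2)$ in disjoint structures, with labels renamed apart. All new transitions have weight $1$. For the maximum, add states $s,t$ with a fresh common label, and transitions $s\to s_i$ and $t\to t_i$ for $i=1,2$. The labels force $s\to s_i$ to be answered by the single transition $t\to t_i$.

For the minimum, add $s,t$ with one fresh label, $\hat s,\hat t_1,\hat t_2$ with another, and the transitions
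\[
s\to\hat s,\qquad \hat s\to s_i,\qquad t\to\hat t_i,\qquad \hat t_i\to t_i,\qquad \hat t_i\to s_{3-i}\qquad(i=1,2).
\]
Every state has distance $0$ to itself, so $d_v(\hat s,\hat t_i)=d_v(s_i,t_i)$ by the previous argument. The transition $s\to\hat s$ must be answered by one of $t\to\hat t_1$ and $t\to\hat t_2$, which gives the minimum.

For the second claim it now suffices to treat one test $1\in b+\gen C$. Take $s\to_Ms'$ and $t\to_{M-1}t_0$. Using fresh states, attach to $t_0$ one cycle spelling out the summands of each $c\in C$, and a non-empty path to a state $t'$ spelling out $b$. Give $s',t'$ one label and all other states another. Call the states other than $s,s',t,t'$ \emph{inner}, and give each of them an \emph{escape} transition of weight $M$ to $t'$.

By its escape, each inner state simulates $s$ exactly. So the available answers from $t$ to $s\to_Ms'$ are all the sequences from $t$ to $t'$. Those without an escape have the weights $M-1+b+\gen C$, and their least deviation is $F(v)/M$. The lightest one with an escape has weight $2M-1$, and deviation $(M-1)/M$.
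\end{proof}

\begin{example}
The formula $(1\in\gen p)\land(1=1+p)$ has error $1$ at $p=0$ and error $p$ for $p>0$. It gives a positive instance of limit synthesis that is a negative instance of exact synthesis.
\end{example}

General constraints are turned into tests by \emph{complementation}. For each parameter $p$ we add a parameter $\bar p$ and, as a top-level conjunct, the test $1=p+\bar p$. We then replace $p\in b+\gen C$ by $1\in\bar p+b+\gen C$. The errors of a constraint and its replacement differ by at most $|p+\bar p-1|$.

A direct encoding of divisibility by cycles fails for limit synthesis, because a number tending to zero approximately divides everything. We need a unit that can be doubly exponentially small but cannot tend to zero. We obtain it from the identity $\frac1k=\frac1{k+1}+\frac1{k(k+1)}$ that underlies Sylvester's sequence. A different ladder of doubly exponential ratios, as well as the small-solution bound, is used for exact arithmetic in \cite{BCP26}.

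\begin{theorem}[Completeness]\label{thm:hard}
Approximate synthesis is NP-complete, and exact and limit synthesis are NEXP-complete. Hardness holds for one-sided pairs, and for approximate synthesis it holds for every fixed rational $\eps\in(0,1)$.
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. For NP-hardness, take a propositional formula in conjunctive normal form, and regard its variables as parameters. Represent a literal on $p$ by $s\to_ws'$ and $t\to_pt'$, with one label on $s,t$ and another on $s',t'$. Here $w=1$ for a positive literal and $w=0$ for a negative one. Combine these pairs by Lemma~\ref{lem:gadget}. A satisfying assignment gives distance $0$. Conversely, $\Delta(p,1)\le\eps$ implies $p>0$, and $\Delta(p,0)\le\eps$ implies $p=0$. So a valuation of distance at most $\eps$ gives a satisfying assignment.

For NEXP-hardness we map an EPAD formula $\varphi$ to a pair $(s,t)$ with two properties. If $\varphi$ is satisfiable then some $d_v(s,t)$ is $0$, and if $d^*(s,t)=0$ then $\varphi$ is satisfiable. By Theorem~\ref{thm:epad} this proves both lower bounds.

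\emph{Normal form.} We may assume that the variables range over $\N$ and that $\varphi$ is built by $\land,\lor$ from atoms
\[
X=1,\qquad Z=X+Y,\qquad X+1\mid Y.
\]
Indeed, push negations to the atoms. For $f=0$, the atom $f\mid g$ says $g=0$. For $f\ne0$, introduce fresh variables with $|f|=X+1$, $|g|=Y+Z$, $X+1\mid Y$ and $Z\le X$. Then $f\mid g$ becomes $Z=0$, and its negation becomes $Z\ge1$. The remaining conditions are linear. They are put in the required form by splitting on signs, writing integers as differences, adding slack variables, and building coefficients by repeated doubling. All this takes polynomial time. By Theorem~\ref{thm:epad} we can compute an $h$, polynomial in $|\varphi|$, such that $\varphi$ is either unsatisfiable or has a solution bounded by $2^{2^h}$.

\emph{Construction.} Take parameters $a_0,\ldots,a_h,a'_0,\ldots,a'_{h-1}$ and the constraints
\begin{equation}\label{eq:ladder}
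1=2a_0,\qquad 1\in\gen{2a_i},\qquad 1\in a_i'+\gen{2a_i'},\qquad a_i=a_i'+a_{i+1}\qquad(0\le i<h).
\end{equation}
Write $u$ for $a_h$. For each variable $X$, take a parameter $x$ and the constraint $x\in\gen u$. Conjoin all these constraints with $\varphi$, in which the three kinds of atoms are replaced by
\[
x=u,\qquad z=x+y,\qquad y\in\gen{x+u}.
\]
Apply complementation, and then Lemma~\ref{lem:gadget} with $M=2$.

\emph{If $\varphi$ is satisfiable.} Let $k_0=2$ and $k_{i+1}=k_i(k_i+1)$. All $k_i$ are even, and $k_h\ge2^{2^h}$. Put $a_i=1/k_i$, $a'_i=1/(k_i+1)$ and $x=X/k_h$, using a solution bounded by $2^{2^h}$. All these values are at most $1$, so we may put $\bar p=1-p$. This valuation has error $0$.

\emph{If $d^*(s,t)=0$.} Take a sequence of valuations whose errors tend to $0$. The tests $1=p+\bar p$ make it bounded. Pass to a subsequence that converges to a real point, and along which the errors tend to $0$ for a fixed set of atoms whose truth makes $\varphi$ true. The errors of \eqref{eq:ladder} and of the constraints $x\in\gen u$ also tend to $0$.

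An equation whose error tends to $0$ holds in the limit. So does a constraint $a\in b+\gen c$ whose error tends to $0$, provided that $c$ has a positive limit, because the multiplier of $c$ then stays bounded.

We claim that all $a_i$ are positive in the limit. We have $a_0=\frac12$. If $a_i>0$ and $a_{i+1}=0$, then $a'_i=a_i>0$, and \eqref{eq:ladder} makes $1/a_i$ both an even and an odd integer. This proves the claim. Thus $u>0$, and in the limit each $x$ equals $Xu$ for some $X\in\N$. Since $x+u>0$, the constraints for all chosen atoms hold in the limit as well. The numbers $X$ therefore satisfy $\varphi$.
\end{proof}

\begin{example}
Conjoin \eqref{eq:ladder} with $a_h=0$, and apply the same construction. The resulting PWKS has $O(h)$ states and parameters, and its constants lie in $\{0,1,2\}$. The two halves of the proof give $0<d^*(s,t)\le2^{-2^h}$. So the gap in Theorem~\ref{thm:gap} has to be doubly exponentially small.
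\end{example}

By Theorem~\ref{thm:comp}, continuity on faces and quantifier elimination, we can decide whether two parametric distances agree after truncation at a given $\delta>0$. We finish by showing that this fails for $\delta=0$. We use Robinson's idea of defining $X(X+1)$ as the least common multiple of $X$ and $X+1$ \cite{Rob49}. The additional work is to make the encoding stable under small errors.

\begin{theorem}[Undecidability]\label{thm:undec}
Given two one-sided pairs $(s_1,t_1)$ and $(s_2,t_2)$, it is undecidable whether $d_v(s_1,t_1)=d_v(s_2,t_2)$ for all $v$. It is also undecidable whether the two distances vanish for the same valuations.
\end{theorem}
\begin{proof}
It is undecidable whether a system of equations
\[
X=1,\qquad Z=X+Y,\qquad Z=X(X+1)
\]
has a solution in positive integers. This follows from \cite{Mat70}, since products can be defined using $(X+Y)(X+Y+1)=X(X+1)+Y(Y+1)+2XY$.

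Given such a system, take a parameter $g$ and a parameter $x$ for each variable $X$, and write $u$ for the term $2g$. Let $\Phi$ be the conjunction of $1\in\gen u$, of $x\in u+\gen u$ for each variable, and of the following constraints for the three kinds of equations:
\[
x=u,\qquad z=x+y,\qquad z\in\gen x\ \land\ z\in\gen{x+u}.
\]
Let $\Psi$ be the disjunction of $1=0$, of $1\in g+\gen u$, and of the two constraints
\begin{equation}\label{eq:bad}
z\in2x+u+\gen{x,x+u},\qquad z\in g+\gen{x,u}
\end{equation}
for each equation $Z=X(X+1)$. Apply complementation to both formulas with the same parameters $\bar p$, adding the tests $1=p+\bar p$ to $\Phi$ only. Let $F$ and $G$ be the errors of the resulting formulas; note that $G\le1$. Lemma~\ref{lem:gadget}, with $M=2$ and $M=14$, gives pairs with distances
\[
d_1=\min\{F,1\}/2\qquad\text{and}\qquad d_2=\max\{d_1,\ G/14\}.
\]
We show that a solution of the system gives a valuation with $d_1=0<d_2$, and that any valuation with $d_1\ne d_2$ gives a solution. Both claims of the theorem follow.

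\emph{From a solution to a valuation.} Let the integer $N$ bound the solution, and put $g=1/(2N)$, $x=Xu$ and $\bar p=1-p$. Then $F=0$. The numbers $1$, $u$ and all $x$ are even multiples of $g$, so $1\in g+\gen u$ and the second constraint in \eqref{eq:bad} fail. The first constraint would give $X(X+1)=iX+j(X+1)$ with $i,j\ge1$. Then $X\mid j$, and the right-hand side is too large. So every constraint of $\Psi$ has positive error, and $G>0$.

\emph{From a valuation to a solution.} Suppose $d_1\ne d_2$. Then $7F<G\le1$. Put $\beta=2F$. Before complementation, every constraint of $\Phi$ has error at most $\beta$, and every constraint of $\Psi$ has error at least $G-F>3\beta$. The error of $1\in\gen u$ is below $1$, so $g>0$. The error of $1\in g+\gen u$ is then at most $g$. Hence
\[
g>3\beta\qquad\text{and}\qquad u>6\beta.
\]
Each $x$ is within $\beta$ of $Xu$ for a positive integer $X$. We show that these integers solve the system. For an equation $X=1$ we have $|X-1|u\le2\beta<u$, and for an equation $Z=X+Y$ we have $|Z-X-Y|u\le4\beta<u$. So these equations hold.

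Consider an equation $Z=X(X+1)$. Let $\theta=x-Xu$, so that $|\theta|\le\beta$. Choose $k,k'\in\N$ such that $kx$ and $k'(x+u)$ are within $\beta$ of $z$. Then
\[
|(k-k')x-k'u|\le2\beta.
\]
As $z\ge u-\beta>\beta$, we have $k'\ge1$, and hence $k>k'$. It follows that $k'u\ge x-2\beta\ge Xu-3\beta$, so $k'\ge X$ and $k\ge X+1$. If $k\ge X+2$, then
\[
(k-1-X)x+X(x+u)=kx-\theta
\]
lies in $2x+u+\gen{x,x+u}$ and is within $2\beta$ of $z$. This contradicts the lower bound on the errors in $\Psi$. Therefore $k=X+1$.

Next we show that $X|\theta|<g$. Otherwise, let $j\le X$ be least with $j|\theta|\ge g$. Then $j\theta$ is within $\beta$ of $g$ or of $-g$, so $g+jx$ is within $\beta$ of $iu$ for some integer $i$. Moreover,
\[
g+jx\le g+kx-x\le g+(Zu+2\beta)-(u-\beta)<Zu,
\]
so $i\le Z$. Now $g+jx+(Z-i)u$ lies in $g+\gen{x,u}$ and is within $2\beta$ of $z$, which is again a contradiction. Finally,
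\[
|Z-X(X+1)|\,u\le|Zu-z|+|z-(X+1)x|+(X+1)|\theta|<3\beta+g<u,
\]
and so $Z=X(X+1)$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}
Optimal parameter synthesis for the weighted branching simulation distance needs neither a lower bound on cycle weights nor a parameter-free specification. Above any positive level, the distance has a finite description on each face, and the gap theorem identifies a level low enough to determine the infimum exactly. Meeting a positive tolerance is NP-complete. At tolerance zero, synthesis becomes NEXP-complete, and comparing two parametric systems becomes undecidable.

Several questions remain. Our NEXP lower bounds use an unbounded number of parameters. For a fixed number we have placed limit synthesis in NP, but have not determined the complexity of exact synthesis. We have made no attempt to minimize the expressions of Theorem~\ref{thm:comp}, and it would be useful to know whether Theorem~\ref{thm:fptas} extends to a fixed number of parameters. Finally, our arguments use that weights are non-negative, and do not cover systems that both consume and produce a resource.

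\end{document}
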